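# An explicit extragradient-like method with the optimal residual rate for Lipschitz pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study solvable variational inequalities whose mapping $A$ is pseudomonotone and Lipschitz continuous on a real Hilbert space. We propose an adaptive extragradient-like method that converges strongly to the minimum-norm solution $x^*$, without weak continuity of $A$ and without knowledge of its Lipschitz constant. An iteration uses one projection and two values of $A$, and a small quadratic program is solved each time the iteration count doubles. The residual after $n$ iterations is $O(n^{-1/2})$, and it is $o(1/n)$ whenever $Ax^*\neq0$. We also show that, in dimension at least $65(n+1)$, no deterministic method using $n$ values of $A$ improves the worst-case order $n^{-1/2}$, even by a logarithmic factor.

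**Keywords** Extragradient method · Pseudomonotone mapping · Minimum-norm solution · Convergence rate · Lower complexity bound

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. We consider the *variational inequality problem* **(VI)**:

$$\text{find } s\in C \text{ with } \langle As,x-s\rangle\ge0 \text{ for every } x\in C.$$

Its solution set is denoted by $S$. We measure the accuracy of $z\in C$ by

$$\operatorname{res}(z)=\operatorname{dist}(0,Az+N_C(z)),$$

where $N_C$ is the normal cone. This quantity dominates $\|z-P_C(z-Az)\|$, and it equals $\|Az\|$ if $C=H$.

Korpelevich's extragradient method [8] projects twice onto $C$ per iteration. One projection suffices in the subgradient extragradient method [4] and in Tseng's method [18],

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n-\lambda(Ay_n-Ax_n).$$

Thong, Yang, Cho and Rassias [17, Theorem 3.1] combined the method of [4] with adaptive stepsizes and a Mann-type step. They proved strong convergence to the minimum-norm solution $x^*$ when $S\ne\emptyset$, $A$ is pseudomonotone and Lipschitz continuous on $H$, and

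$$\{x_n\}\subset C,\ x_n\rightharpoonup z\quad\Longrightarrow\quad\|Az\|\le\liminf_{n\to\infty}\|Ax_n\|.\tag{1}$$

Their theorem gives no rate.

For this class of mappings, the best published residual rate that we know of is $O(n^{-1/2})$, for the best iterate; see Dang and Lan [6] and also [12,15]. For monotone mappings, anchoring gives $O(1/n)$ [2,9,19], and $o(1/n)$ is attainable [13]. This leads to the following question.

*How fast can a strongly convergent method be under the hypotheses of [17], and when is the monotone rate available?*

We give two answers, neither of which needs (1).

- The monotone rate $o(1/n)$ is attained whenever $Ax^*\ne0$ (Theorem 3.1). No differentiability or further structure of $A$ is required.
- In general the same method has a residual bound of order $L\|x^*\|/\sqrt n$, where $L$ is the Lipschitz constant and the initial stepsize is at least $1/(8L)$. In high dimension, this bound is optimal among deterministic methods *up to an absolute constant* (Theorem 3.2).

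The accelerated rate and the exact lower bound are the main contributions. The removal of (1) comes from the known device of accumulating cuts [1,16], which we apply only logarithmically often.

Section 2 collects auxiliary facts. Section 3 presents the algorithm and the theorems. Section 4 constructs the worst-case example, and Section 5 concludes.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball and $a_+=\max\{a,0\}$. The projection $P_C$ is nonexpansive, and $z=P_Cx$ if and only if $z\in C$ and $x-z\in N_C(z)$.

**Definition 2.1** The mapping $A$ is *pseudomonotone* on $H$ if, for all $x,y\in H$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

In this section $A$ is pseudomonotone and $L$-Lipschitz continuous on $H$.

**Lemma 2.1** ([5, Lemma 2.1]) *A point $s\in C$ lies in $S$ if and only if $\langle Ax,x-s\rangle\ge0$ for all $x\in C$. In particular, $S$ is closed and convex.*

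The next estimate is the basic inequality of Solodov and Svaiter [14].

**Lemma 2.2** *Let $s\in S$, $z\in C$, $\xi\in Az+N_C(z)$, $c\in H$ and $t>0$. Then $\langle\xi,z-s\rangle\ge0$ and*

$$\|c-t\xi-s\|^2\le\|c-s\|^2-\|z-c\|^2+\|t\xi+z-c\|^2.$$

*Proof* We have $\langle\xi,z-s\rangle\ge\langle Az,z-s\rangle\ge0$. The right side minus the left side equals $2t\langle\xi,z-s\rangle$. □

The derivative of a differentiable pseudomonotone mapping at $z$ is positive semidefinite on the orthogonal complement of $Az$ [7]. We need a quantitative version that includes constraints.

**Lemma 2.3** *Let $z,z'\in C$, $\xi\in Az+N_C(z)$, $\xi'\in Az'+N_C(z')$ and $v=z'-z$. If $Az\ne0$ and $2L\|v\|\le\|Az\|$, then*

$$\langle\xi'-\xi,v\rangle\ge-\frac{2L\|\xi\|}{\|Az\|}\|v\|^2.$$

*Proof* Let $v_0$ be the component of $v$ orthogonal to $Az$. Pseudomonotonicity gives $\langle A(z+v_0)-Az,v_0\rangle\ge0$. Hence

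$$\langle Az'-Az,v\rangle\ge\langle Az'-Az,v-v_0\rangle+\langle Az'-A(z+v_0),v_0\rangle\ge-\frac{2L\|v\|}{\|Az\|}|\langle Az,v\rangle|.$$

Put $b=\langle Az-\xi,v\rangle\ge0$. Then $|\langle Az,v\rangle|\le\|\xi\|\|v\|+b$ and $\langle\xi'-\xi,v\rangle\ge\langle Az'-Az,v\rangle+b$. Combining these inequalities proves the lemma, because the resulting coefficient of $b$ is nonnegative. □

## 3 Main results

We work under the following conditions.

**Condition 1** *$C$ is a nonempty closed convex subset of $H$.*

**Condition 2** *$A$ is pseudomonotone and $L$-Lipschitz continuous on $H$.*

**Condition 3** *$S\ne\emptyset$. We write $x^*=P_S0$.*

**Algorithm 3.1**

**Initialization:** Choose $\lambda=\lambda_0>0$. Set $Q_1=H$ and $j=1$.

**Stepsize rule:** Whenever (2) or (3) fails, halve $\lambda$ and recompute that step. The value of $\lambda$ is never reset.

**Step 1** (start of stage $j$). Set $u_j=P_{Q_j}0$ and $c=u_j$. Perform $2^j$ *iterations*, each being one execution of Step 2 or Step 3, starting with Step 2. Then go to Step 4.

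**Step 2** (opening). Compute $z=P_C(c-\lambda Ac)$, subject to

$$\lambda\|Az-Ac\|\le\tfrac14\|z-c\|.\tag{2}$$

Set

$$\xi=\frac{c-z}{\lambda}+Az-Ac,\qquad t=\lambda,\qquad D=\|z-c\|,\qquad c^+=c-t\xi.$$

Accept the state $(z,\xi,t,D)$ and go to Step 3.

**Step 3** (continuation). With $\beta=\lambda/t$ and $g=\xi+(z-c)/t$, compute

$$w=z-\lambda g,\qquad z'=P_C\Big(\frac{z+\beta c-\lambda Aw}{1+\beta}\Big),$$

subject to

$$\lambda\|Az'-Aw\|\le\tfrac14\|z'-w\|,\qquad\lambda\|Az-Aw\|\le\|z-w\|.\tag{3}$$

Set

$$\xi'=\frac{z-z'}{\lambda}+Az'-Aw-\frac{z'-c}{t},\qquad t'=t+\frac{\lambda}{30},\qquad D'=\max\{D,\|z'-c\|\}.$$

- If $\|t'\xi'+z'-c\|\le D'/4$, first put $c^+=c-t'\xi'$ in case $D'>D$. Then accept $(z',\xi',t',D')$ as the new state and repeat Step 3.
- Otherwise reject this state, put $c=c^+$ and go to Step 2.

**Step 4** (end of stage $j$). Output the accepted point $p_j$ of this stage with the smallest $\|\xi\|$. Let $(y_j,\eta_j)$ be the pair $(z,\xi)$ from the first iteration of the stage, and set

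$$Q_{j+1}=Q_j\cap\{x:\langle\eta_j,x-y_j\rangle\le0\}.$$

Increase $j$ by one and go to Step 1.

For $n\ge2$, let $x_n$ be the last output available after $n$ iterations.

**Remark 3.1** The map $c\mapsto c^+$ in Step 2 is Tseng's step [18]. Step 3 is a Tikhonov-regularized variant of the anchored steps in [2,9], and the restart is the extragradient correction of [14]. Steps 1 and 4 follow the shrinking projection method [1,16]. After $n$ iterations at most $\log_2n$ half-spaces are stored, and computing $u_j$ involves neither $A$ nor $C$.

**Lemma 3.1** *Assume Conditions 1–3 and put $\Lambda=\max\{1/\lambda_0,8L\}$. The stepsize is halved at most $\lceil\log_2(4L\lambda_0)\rceil_+$ times in total, and always $\lambda\ge1/\Lambda$. Every accepted state satisfies*

$$\xi\in Az+N_C(z),\qquad\|t\xi+z-c\|\le\frac D4,\qquad\|\xi\|\le\frac{5D}{4t}.\tag{4}$$

*Moreover, $\beta\le1$ and $\xi'\in Az'+N_C(z')$ in every execution of Step 3.*

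*Proof* Both (2) and (3) hold once $\lambda\le1/(4L)$, which proves the assertions about $\lambda$. The inclusions follow from the characterization of $P_C$. The middle relation in (4) follows from (2) or from the acceptance test. Since $\|z-c\|\le D$, it implies the last relation. Finally, $t=\lambda$ at an opening, after which $t$ increases and $\lambda$ does not. □

The next lemma is the source of the acceleration.

**Lemma 3.2** *Assume Conditions 1–3. If the current state satisfies $Az\neq0$ and $\|Az\|\ge5LD$, then Step 3 accepts the new state.*

*Proof* Put $v=z'-z$, $g'=\xi'+(z'-c)/t$ and $e=\lambda(Az'-Aw)$. Since $\xi-Az\in N_C(z)$,

$$z=P_C\Big(\frac{z+\beta c-\lambda Az+\lambda g}{1+\beta}\Big).$$

By (3) and (4), we obtain $\|v\|\le\lambda\|Aw-Az\|+\lambda\|g\|\le2\lambda\|g\|\le D/2$. Thus Lemma 2.3 applies, and with (4) it yields $\langle\xi'-\xi,v\rangle\ge-\|v\|^2/(2t)$. Therefore

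$$\langle g'-g,v\rangle\ge\frac{\|v\|^2}{2t}.\tag{5}$$

We have $v=-\lambda g'+e$ and $z'-w=\lambda(g-g')+e$, so (3) gives $\|e\|\le\lambda\|g-g'\|/3$. Substitution in the left side of (5) leads to

$$\|g'\|^2+\tfrac13\|g-g'\|^2+\beta\lambda^{-2}\|v\|^2\le\|g\|^2.$$

Also $\|g'\|^2\le2\lambda^{-2}\|v\|^2+\frac29\|g-g'\|^2$. As $\beta\le1$, it follows that

$$\|g'\|\le(1+\beta/2)^{-1/2}\|g\|\le(1-\beta/6)\|g\|.$$

Finally, $t'\xi'+z'-c=(1+\frac\beta{30})tg'-\frac\beta{30}(z'-c)$ and $\|tg\|\le D'/4$. Hence

$$\|t'\xi'+z'-c\|\le\Big[\Big(1+\frac\beta{30}\Big)\Big(1-\frac\beta6\Big)+\frac{4\beta}{30}\Big]\frac{D'}4\le\frac{D'}4.\qquad\square$$

**Theorem 3.1** *Assume Conditions 1–3 and let $R=\|x^*\|$. The sequence $\{x_n\}$ of Algorithm 3.1 has the following properties.*

1. *It converges strongly to $x^*$.*
2. *$\operatorname{res}(x_n)\le110\Lambda R/\sqrt n$ for all $n\ge2$, and $\operatorname{res}(x_n)=o(n^{-1/2})$.*
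3. *If $Ax^*\ne0$, then $\operatorname{res}(x_n)=o(1/n)$.*
4. *If $\|Ax\|\ge m>0$ on $C\cap B(x^*,3R)$, then*
$$\operatorname{res}(x_n)\le\frac{320\Lambda R}{n}\Big(1+\frac{5LR}{m}\Big)\qquad\text{for all }n\ge2.$$

*Proof* Put $d_j=\|u_j-x^*\|$.

**Claim 1.** *We have $d_j\le R$ and $d_j\to0$.*

By Lemma 2.2, $S\subset Q_j$. Every $x\in Q_j$ satisfies $\|x-u_j\|^2\le\|x\|^2-\|u_j\|^2$. Taking $x=x^*$ gives $d_j\le R$ and $\|u_j\|\le R$. Taking $x=u_i$ with $i\ge j$ shows that $\|u_j\|$ is nondecreasing and that $\{u_j\}$ is a Cauchy sequence. Let $\bar u$ be its limit.

Let $\lambda$ be the stepsize that produced $y_j$. By (2) and $u_{j+1}\in Q_{j+1}$,

$$\tfrac34\|u_j-y_j\|^2\le\lambda\langle\eta_j,u_j-y_j\rangle\le\lambda\langle\eta_j,u_j-u_{j+1}\rangle\le\tfrac54\|u_j-y_j\|\|u_j-u_{j+1}\|.$$

Thus $y_j\to\bar u$ and $\|\eta_j\|\le\frac54\Lambda\|u_j-y_j\|\to0$. Passing to the limit in $\langle Ay_j-\eta_j,x-y_j\rangle\ge0$, for $x\in C$, gives $\bar u\in S$. Since $\|\bar u\|\le R$, we conclude that $\bar u=x^*$.

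Now fix a stage $j$ and divide it into *runs*, each starting with Step 2. Let run $i$ have $k_i\ge1$ accepted states, and let $D_i$ be its last accepted value of $D$.

**Claim 2.** *We have $\sum_iD_i^2\le\frac{16}{15}d_j^2$, and all accepted points of the stage lie in $B(x^*,3d_j)$.*

The final point $c^+$ of run $i$ was formed at a state with $\|z-c\|=D_i$. By Lemma 2.2 and (4),

$$\|c^+-x^*\|^2\le\|c-x^*\|^2-\tfrac{15}{16}D_i^2.$$

Summation proves the first assertion and shows that $\|c-x^*\|\le d_j$ in every run. Hence $\|z-x^*\|\le d_j+D_i\le3d_j$.

**Claim 3.** *With $T=2^j$, we have $\operatorname{res}(p_j)\le55\Lambda d_j/\sqrt T$. If $\|Ax\|\ge m>0$ on $C\cap B(x^*,3d_j)$, then also*

$$\operatorname{res}(p_j)\le\frac{80\Lambda d_j}{T}\Big(1+\frac{5Ld_j}{m}\Big).\tag{6}$$

A run contains at most one rejection, so $\sum_ik_i\ge T/2$. The last accepted state of run $i$ has $t\ge k_i/(30\Lambda)$. By (4) and the choice of $p_j$,

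$$k_i\operatorname{res}(p_j)\le\tfrac{75}2\Lambda D_i.\tag{7}$$

Square (7), sum over $i$ and use $k_i^2\ge k_i$. This gives $T\operatorname{res}(p_j)^2\le3000\Lambda^2d_j^2$, which proves the first bound.

Under the additional hypothesis, Lemma 3.2 shows that $D_i>m/(5L)$ for every run except possibly the last. Therefore

$$\sum_iD_i\le\tfrac{16}{15}d_j+\frac{5L}{m}\cdot\tfrac{16}{15}d_j^2,$$

and summing (7) proves (6).

To finish, note that stage $j$ ends at iteration $2^{j+1}-2$. If $x_n$ is the output of stage $j$, then $2^j>n/4$. Assertions 1, 2 and 4 now follow from the three claims. If $Ax^*\ne0$, then (6) holds with $m=\|Ax^*\|/2$ for all large $j$. Since $d_j\to0$, assertion 3 follows. □

For the lower bound, a *deterministic method with $n$ evaluations* is any rule that chooses $q_1,\dots,q_{n+1}\in H$, each $q_i$ being a function of $Aq_1,\dots,Aq_{i-1}$. Its output is $q_{n+1}$.

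**Theorem 3.2** *There is an absolute constant $c_0>0$ with the following property. Let $L,R>0$, $n\ge1$, $\dim H\ge65(n+1)$ and $C=H$. For every deterministic method with $n$ evaluations there is a sequentially weakly continuous mapping $A$ satisfying Conditions 2 and 3, with $\|x^*\|\le R$, such that*

$$\operatorname{res}(q_{n+1})\ge\frac{c_0LR}{\sqrt n}.$$

The proof is given in Section 4.

**Remark 3.2**

(1) Theorem 3.1 obtains the conclusion of [17, Theorem 3.1], for a different algorithm, without assumption (1) and with rates. The mappings in Theorem 3.2 do satisfy (1), so that assumption cannot improve the worst-case order.

(2) With $\lambda_0=1/(4L)$ no step is recomputed and $\Lambda=8L$. In infinite dimension, the best deterministic worst-case residual is therefore $\Theta(LR/\sqrt n)$. This is consistent with the estimate $o(n^{-1/2})$, because the hard mapping depends on $n$.

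## 4 A worst-case example

We construct a mapping that reveals one new coordinate per evaluation and then rotate it against the method. This scheme is classical [3,10]. Our mapping is the normal field of a nested family of convex sets, which makes it pseudomonotone.

The difficulty is Lipschitz continuity. To obtain it, we make the gap between consecutive sets have a Lipschitz logarithm, while the sum of all gaps stays bounded at a solution. We achieve both by confining the sets near the nonincreasing sequences. There, a small mean on one block of coordinates forces a small mean on a larger block to its right.

The notation below is local to this section. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

Let $N=64^q$ with $q\ge1$. A *block of level* $\ell\in\{0,\dots,q\}$ is a set $\{(i-1)64^\ell+1,\dots,i64^\ell\}\subset\{1,\dots,N\}$. List the blocks as $I_1,\dots,I_M$ by increasing right endpoint, breaking ties by increasing level. For a block $I$ of level $\ell$ and $x\in\mathbb R^N$, put

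$$\theta_\ell=100-50\cdot2^{-\ell},\qquad\varphi_I=8^{-\ell}\mathbf 1_I,\qquad u_I(x)=8^\ell\theta_\ell-\langle\varphi_I,x\rangle.$$

Thus $\|\varphi_I\|=1$ and $u_I(x)=8^\ell(\theta_\ell-\operatorname{mean}_Ix)$. Let

$$Y=\{y\in\mathbb R^N:150\ge y_1\ge\dots\ge y_N\ge0\}.$$

**Lemma 4.1** *There is a smooth convex function $W>0$ of $z=(z_I)\in\mathbb R^M$ with the following properties, where $\ell$ denotes the level of $I$.*

(a) *$W(0)\le2$ and $|z_I|\le W(z)+4^{\ell+1}$.*

(b) *$\partial W/\partial z_I=\omega_\ell(z)z_I$, where $0<\omega_\ell\le2^{-\ell}$ and $\ln\omega_\ell$ is $6$-Lipschitz. Moreover, $\|\nabla W\|\le1$ and $\nabla W$ is $7$-Lipschitz.*

(c) *If $W(z)\ge3$, then $\|\nabla W(z)\|^2\ge1/2$.*

*Proof* Let $z_{(\ell)}$ be the part of $z$ of level $\ell$. Put $W_{q+1}=0$ and

$$\sigma_\ell(w)=2^\ell\ln\big(1+e^{(w-3\cdot4^{\ell+1})/2^\ell}\big),\qquad W_\ell=\big(4^\ell+\|z_{(\ell)}\|^2+\sigma_\ell(W_{\ell+1})^2\big)^{1/2}.$$

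Take $W=W_0$. Below, $\sigma_\ell$ and its derivatives are evaluated at $W_{\ell+1}$. By downward induction each $W_\ell$ is smooth and convex. The numbers $\delta_\ell=1-\|\nabla W_\ell\|^2$ satisfy

$$W_\ell^2\delta_\ell=4^\ell+\sigma_\ell^2\big(1-(\sigma_\ell')^2\big)+(\sigma_\ell\sigma_\ell')^2\delta_{\ell+1},\qquad\sigma_\ell'=1-e^{-\sigma_\ell/2^\ell}.\tag{8}$$

In particular, each $W_\ell$ is $1$-Lipschitz.

(a) Induction gives $W_\ell(0)\le2^{\ell+1}$. The second bound follows from $|z_I|\le W_\ell$ and $W_{i+1}\le W_i+3\cdot4^{i+1}$.

(b) The chain rule gives $\omega_\ell=W_\ell^{-1}\prod_{i<\ell}\sigma_i\sigma_i'/W_i\le2^{-\ell}$. Each of $\ln W_i$, $\ln\sigma_i$ and $\ln\sigma_i'$ is $2^{-i}$-Lipschitz in $z$, so $\ln\omega_\ell$ is $6$-Lipschitz. Differentiating $\nabla W=(\omega_\ell z_{(\ell)})_\ell$ gives $\|\nabla^2W\|\le1+6\|\nabla W\|\le7$.

(c) We show by downward induction that $W_\ell\ge3\cdot4^\ell$ implies $\delta_\ell\le\frac494^{-\ell}$. If $W_{\ell+1}<3\cdot4^{\ell+1}$, then $\sigma_\ell\le2^\ell$, and (8) gives $\delta_\ell\le\frac294^{-\ell}$. Otherwise we use

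$$\sigma_\ell^2\big(1-(\sigma_\ell')^2\big)\le2\sigma_\ell^2e^{-\sigma_\ell/2^\ell}\le2\cdot4^\ell$$

to get $\delta_\ell\le\frac134^{-\ell}+\delta_{\ell+1}\le\frac494^{-\ell}$. □

For $0\le k\le M$, let $z^k(x)$ have entries $u_I(x)_+$ for $I\in\{I_1,\dots,I_k\}$ and zero entries otherwise. Put $V_k(x)=W(z^k(x))$. By Lemma 4.1(b), these functions are convex, of class $C^1$ and nondecreasing in $k$, with

$$\nabla V_k(x)=-\sum_I\frac{\partial W}{\partial z_I}(z^k(x))\,\varphi_I.$$

We add two correction terms for each block $I$ of level $\ell$. The first is

$$O_I(x)=2^{-\ell}\chi(4^{-\ell}u_I(x)),\qquad\chi(s)=\begin{cases}(1+s)_+^{13},&s\le0,\\1+13s,&s\ge0.\end{cases}$$

For the second, introduce a *dummy block* $\{N+1\}$ of level $0$ with $u_{\{N+1\}}\equiv50$. For each block $J$ with $\min J\ge\min I$, the dummy included, put

$$n_{IJ}=\max J-\min I+|I|,\qquad a_{IJ}(x)=n_{IJ}^{-4}\,w_J\,u_J(x).$$

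Here $w_J=3$ if $|J|=1$, and $w_J=|J|^{-1/2}$ otherwise. Note that $n_{IJ}\ge\max\{|I|,|J|\}$. Smoothing the maximum of the $a_{IJ}$ as in [11], define

$$Z_I(x)=\max\Big\{\sum_J\big(\nu_Ja_{IJ}(x)-\tfrac12n_{IJ}^{-5}\nu_J^2\big):\nu\ge0,\ \sum_J\nu_J=1\Big\}.$$

The maximizer $\nu$ is unique, $Z_I$ is convex and $C^1$, and $\nabla Z_I=\sum_J\nu_J\nabla a_{IJ}$. Call $J$ *used* if $\nu_J>0$. The optimality conditions give a number $\tau$ with $a_{IJ}-n_{IJ}^{-5}\nu_J\le\tau$ for all $J$, with equality for used $J$. Hence, for every admissible $J'$ and every used $J$,

$$Z_I\ge a_{IJ'}-n_{IJ'}^{-5},\qquad a_{IJ}>a_{IJ'}-n_{IJ'}^{-5}.\tag{9}$$

Taking the dummy for $J'$ shows that $Z_I>0$ and that used blocks have $u_J>0$.

If $\nu,\nu'$ are the maximizers at $x,x'$, then optimality also gives

$$\sum_Jn_{IJ}^{-5}(\nu_J-\nu'_J)^2\le\langle\nabla Z_I(x)-\nabla Z_I(x'),x-x'\rangle.$$

Since $\|\nabla a_{IJ}\|\le3n_{IJ}^{-4}$, the Cauchy–Schwarz inequality yields

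$$\|\nabla Z_I(x)-\nabla Z_I(x')\|\le9\|x-x'\|\sum_{J\text{ used at }x\text{ or }x'}n_{IJ}^{-3}.\tag{10}$$

Finally, put $\Phi_k=\sum_{i\le k}(O_{I_i}+Z_{I_i})$. These functions are convex, nonincreasing in each coordinate and strictly increasing in $k$.

**Lemma 4.2** *There is an absolute constant $\kappa\ge3$ such that the following hold whenever $1\le k\le M$, $\operatorname{dist}(x,Y)\le1$ and $V_{k-1}(x)\le6$.*

(a) *For $i\in\{k-1,k\}$ we have $\Phi_i(x)\le\kappa$, and $\nabla V_i$ and $\nabla\Phi_i$ are bounded by $\kappa$ and $\kappa$-Lipschitz on $B(x,1)$.*

(b) *At the point $x$,*
$$\|\nabla(V_k-V_{k-1})\|+\|\nabla(\Phi_k-\Phi_{k-1})\|\le\kappa\,(V_k-V_{k-1}+\Phi_k-\Phi_{k-1}).$$

(c) *Let $\mu\in\mathbb R^M_+$ be supported on those $I\in\{I_1,\dots,I_k\}$ with $u_I(x)>0$. Then there is $v\in\mathbb R^N_+$ with*
$$\|v\|\le\kappa\|\mu\|,\qquad\langle x-P_Yx,v\rangle\le0,\qquad\Big\langle\sum_I\mu_I\varphi_I,v\Big\rangle\ge\frac{\|\mu\|^2}{64}.$$

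*Proof* Put $y=P_Yx$, $y_{N+1}=0$ and $t=\max I_k$. We have $|u_I(x)-u_I(y)|\le1$. Together with Lemma 4.1(a), this gives, for blocks of level $\ell$,

$$u_I(x)\le101\cdot8^\ell\ \text{ always},\qquad u_{I_i}(x)\le10\cdot4^\ell\ \text{ if }i<k.\tag{11}$$

Let $e_\ell$ be the first index $j$ with $y_j\le\theta_\ell+12.5\cdot2^{-\ell}$. A block $J$ of level $\ell+1$ with $\min J\ge e_\ell$ satisfies

$$u_J(x)\ge8^{\ell+1}\cdot12.5\cdot2^{-\ell}-1\ge99\cdot4^\ell.\tag{12}$$

By (11), no such block ends before $t$. Any $128\cdot64^\ell$ consecutive indices in $\{1,\dots,N\}$ contain a block of level $\ell+1$, so

$$t-e_\ell<128\cdot64^\ell.\tag{13}$$

Call a block $J$ of level $\ell$ *low* if $u_J(x)\ge-2\cdot4^\ell$. In that case $\operatorname{mean}_Jy\le\theta_\ell+3\cdot2^{-\ell}$, and hence

$$\max J\ge e_\ell>t-128|J|.\tag{14}$$

A block that is not low has $u_J<-4^\ell$ throughout $B(x,1)$. On that ball it contributes nothing to any $V_i$, has $O_J=0$, and is never used.

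(a) By (14), at most $128$ of the blocks $I_1,\dots,I_k$ of each level are low. For blocks of levels $\ell,\ell'$ we have $0\le\langle\varphi_I,\varphi_J\rangle\le8^{-|\ell-\ell'|}$. Thus the Gram matrix of these low blocks has row sums $\lesssim1$, and hence norm $\lesssim1$. It follows that $z^i$ is Lipschitz on $B(x,1)$ with an absolute constant, and Lemma 4.1(b) gives the bounds for $\nabla V_i$.

For a low block of level $\ell$, both $\|\nabla O_I\|$ and the Lipschitz constant of $\nabla O_I$ are $\lesssim2^{-\ell}$. By (11), $O_{I_i}(x)\lesssim2^{-\ell}$ for $i<k$, and $O_{I_k}(x)\lesssim1$. These bounds are summable over the low blocks among $I_1,\dots,I_k$.

For the terms $Z_I$, we count pairs $(I,J)$ with $I\in\{I_1,\dots,I_k\}$, $J$ low and $n_{IJ}=r$. By (14), $t-129r<\min I\le t$. The pair is determined by $\min I$ and the two levels, each of which is at most $\log_{64}r$. Therefore

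$$\sum_{(I,J)}n_{IJ}^{-3}\le\sum_{r\ge1}129\,r^{-2}(1+\log_{64}r)^2\lesssim1.$$

For used $J$ we have $a_{IJ}(x)\lesssim n_{IJ}^{-4}$ by (11), and $\|\nabla a_{IJ}\|\le3n_{IJ}^{-4}$. Together with (10), this proves (a).

(b) Let $I=I_k$ have level $\ell$, and put $\zeta=(u_I)_+$. Then

$$V_k-V_{k-1}=\zeta^2\Psi,\qquad\Psi=\int_0^1s\,\omega_\ell\big((1-s)z^{k-1}+sz^k\big)\,ds\le2^{-\ell}.$$

The function $\ln\Psi$ is Lipschitz on $B(x,1)$ with an absolute constant. Since $2\zeta\le\zeta^2+1$, and $O_I\ge2^{-\ell}$ wherever $\zeta>0$, we obtain

$$\|\nabla(V_k-V_{k-1})\|\lesssim\zeta^2\Psi+\zeta\Psi\lesssim V_k-V_{k-1}+O_I.$$

Next, let $J$ be a low non-dummy block of level $\ell'$ with $\min J\ge\min I$. The $128|J|$ indices following $J$ contain a block $J'$ that has level $\ell'+1$ or is the dummy. Then $2^{\ell'}\le n_{IJ'}\le129n_{IJ}$. Moreover, $w_{J'}u_{J'}(x)\ge12\cdot2^{-\ell'}$, by (12) and (14) in the first case and directly in the second. Now (9) gives

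$$Z_I(x)\ge(129n_{IJ})^{-4}2^{-\ell'}.\tag{15}$$

A used non-dummy block is low and has $\|\nabla a_{IJ}\|\le3n_{IJ}^{-4}8^{-\ell'}$. Thus (15) implies $\|\nabla Z_I\|\lesssim Z_I$.

If $I$ is not low, then $\nabla O_I=0$. If it is low, then (15) with $J=I$ gives $2^{-25\ell}\lesssim Z_I$. The inequality $4^{-\ell}s^{12}\le s^{13}+4^{-13\ell}$ for $s\ge0$ then yields

$$\|\nabla O_I\|\le13\,O_I+13\cdot2^{-26\ell}\lesssim O_I+Z_I.$$

The three gradient estimates prove (b).

(c) Let $I$ have level $\ell$ and lie in the support of $\mu$. We claim that

$$|I\cap[e_\ell,t]|\ge|I|/64.\tag{16}$$

For $\ell=0$ this follows from (14). For $\ell\ge1$, let $I'$ be the last of the $64$ blocks of level $\ell-1$ in $I$. It precedes $I$ in the list, so (11) gives $\operatorname{mean}_{I'}y\ge\theta_\ell-72\cdot2^{-\ell}$. If $e_\ell>\min I'$, then

$$\operatorname{mean}_Iy\ge\theta_\ell+\frac{63\cdot12.5-72}{64}\,2^{-\ell}>\theta_\ell+11\cdot2^{-\ell},$$

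which contradicts $u_I(x)>0$. Hence $I'\subset[e_\ell,t]$, proving (16).

Put $v_\ell=8^{-\ell}\mathbf 1_{[e_\ell,t]}$, which is zero if $e_\ell>t$, and let $v=\sum_\ell\|\mu_{(\ell)}\|v_\ell$. By the definition of $e_\ell$, we have $y+\varepsilon v_\ell\in Y$ for small $\varepsilon>0$. Hence $\langle x-y,v\rangle\le0$. By (13), $\langle v_\ell,v_{\ell'}\rangle\le128\cdot8^{-|\ell-\ell'|}$, so $\|v\|\lesssim\|\mu\|$. Finally, (16) says that $\langle\varphi_I,v_\ell\rangle\ge1/64$. Since all vectors involved are nonnegative, the last inequality of (c) follows. □

Let $\mathcal E_j=\{x\in\mathbb R^N:x_i=0\text{ for }i>j\}$.

**Lemma 4.3** *There are an absolute constant $L_0$ and, for each $N=64^q$, a pseudomonotone $L_0$-Lipschitz mapping $A_0:\mathbb R^N\to\mathbb R^N$ that vanishes at $p=(150,\dots,150)$ and satisfies*

$$\|A_0x\|=1,\qquad A_0x\in\mathcal E_{j+1}\qquad\text{for }x\in\mathcal E_j,\ 0\le j<N.\tag{17}$$

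*Proof* Define convex $C^1$ functions $G_0<G_1<\dots<G_M$ by

$$G_k=\kappa^2\operatorname{dist}(\cdot,Y)^2+V_k+\Phi_k/\kappa.$$

Put

$$K=\{G_M\le6\},\qquad X_0=\{G_0\ge6\},\qquad X_k=\{G_{k-1}\le6\le G_k\}\quad(1\le k\le M).$$

These sets cover $\mathbb R^N$, and Lemma 4.2 applies at every point of $X_k$ for $k\ge1$. It also applies at $p$ with $k=M$, because $V_k(p)=W(0)\le2$ for all $k$. Thus $G_M(p)\le3$ and $p\in K$.

To each $x\notin K$ we attach a convex function $E_x$ with $E_x(x)=1$. If $x\in X_0$, let $E_x=e^{G_0-G_0(x)}$. If $x\in X_k$ with $k\ge1$, let

$$E_x=(1-s)e^{G_{k-1}-6}+se^{G_k-6},$$

where $s\in[0,1]$ is determined by $E_x(x)=1$. These definitions agree on overlaps. Any two of these functions are either equal or strictly ordered everywhere, and all are at most $e^{G_M-6}$.

Put $F(x)=\nabla E_x(x)$. Then $F=\nabla G_0$ on $X_0$, while on $X_k$,

$$F=\nabla G_{k-1}+\pi\nabla\Delta,\qquad\Delta=G_k-G_{k-1},\qquad\pi=\frac{1-e^{G_{k-1}-6}}{1-e^{-\Delta}}\in[0,1].\tag{18}$$

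**Claim 1.** *$\|F\|$ is bounded below outside $K$ by a positive absolute constant.*

On $X_0$ we have $\|F\|=2\kappa^2\operatorname{dist}(x,Y)\ge4\kappa$. Let $x\in X_k$ with $k\ge1$. If $\kappa\operatorname{dist}(x,Y)\ge1$, then Lemma 4.2(a) gives $\|F\|\ge2\kappa-\kappa-1\ge2$.

Otherwise $V_i(x)>G_i(x)-2$ for $i=k-1,k$. In particular, $V_k(x)>3$. If $\pi<1/2$, then (18) gives $G_{k-1}(x)>5$, so $V_{k-1}(x)>3$ as well. By Lemma 4.1(c), the sum of nonnegative vectors

$$\mu=(1-\pi)\nabla W(z^{k-1}(x))+\pi\nabla W(z^k(x))$$

therefore has norm at least $1/3$. Take $v$ from Lemma 4.2(c). The gradients of $\operatorname{dist}(\cdot,Y)^2$ and of $\Phi_i$ have nonpositive inner products with $v$. Hence $\langle-F,v\rangle\ge\|\mu\|^2/64$, and so $\|F\|\ge1/(192\kappa)$.

We may now define $A_0=0$ on $K$ and

$$A_0x=\min\{1,\operatorname{dist}(x,K)\}\,\frac{F(x)}{\|F(x)\|}\qquad(x\notin K).$$

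**Claim 2.** *$A_0$ is Lipschitz continuous with an absolute constant.*

On $X_k$ with $k\ge1$, Lemma 4.2(a) and (b) give

$$\|\nabla\Delta\|\lesssim\min\{1,\Delta\},\qquad\|\nabla\pi\|\lesssim(1-e^{-\Delta})^{-1}.$$

Thus $\|\nabla\pi\|\|\nabla\Delta\|\lesssim1$. By (18) and Lemma 4.2(a), $F$ has an absolute Lipschitz constant along every segment in $X_k\setminus K$. The same is clear for $X_0$, and by Claim 1 it carries over to $A_0$.

The mapping $A_0$ is continuous. Since the sets $\{G_k\le6\}$ are convex, any segment splits into finitely many intervals, each contained in $K$ or in one $X_k\setminus K$. The claim follows.

**Claim 3.** *$A_0$ is pseudomonotone.*

Suppose that $\langle A_0x,x'-x\rangle\ge0$. We may assume $x'\notin K$. If $x\in K$, then $E_{x'}(x)\le e^{G_M(x)-6}\le1$. If $x\notin K$, then convexity gives $E_x(x')\ge1=E_{x'}(x')$. Hence $E_{x'}\le E_x$, and again $E_{x'}(x)\le1$. In both cases, convexity of $E_{x'}$ yields $\langle F(x'),x-x'\rangle\le0$, as required.

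**Claim 4.** *Property (17) holds.*

By Lemma 4.1(a), the last coordinate of every point of $K$ is at least $40$. Hence $\|A_0x\|=1$ for $x\in\mathcal E_j$ with $j<N$. Setting the coordinates after $j$ to zero maps $Y$ into itself, so $P_Yx\in\mathcal E_j$. This handles the distance term, and with it the case $x\in X_0$.

Let $x\in X_k$ with $k\ge1$, and put $J'=\{j+1\}$. Since $u_{J'}(x)=50$, (11) shows that $J'$ does not precede $I_k$. Thus every $I\in\{I_1,\dots,I_k\}$ is contained in $\{1,\dots,j+1\}$. Consequently the gradients of $V_{k-1}$, $V_k$ and $O_I$ lie in $\mathcal E_{j+1}$.

For such an $I$, put $r=n_{IJ'}$. If $\max J\ge j+2$, then $w_Ju_J(x)\le150$, directly for singletons and by (11) otherwise. Hence

$$a_{IJ}(x)\le150(r+1)^{-4}\le150r^{-4}-r^{-5}=a_{IJ'}(x)-n_{IJ'}^{-5}.$$

By (9), $J$ is not used. Therefore $\nabla Z_I(x)\in\mathcal E_{j+1}$ too. □

*Proof of Theorem 3.2* Choose $N=64^q$ with $n+1\le N<64(n+1)$, and put $\delta=R/(150\sqrt N)$. For orthonormal vectors $f_1,\dots,f_N\in H$, let $Ua=\sum_ia_if_i$ and

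$$Ax=\frac{L\delta}{L_0}\,UA_0(U^*x/\delta).$$

This mapping is pseudomonotone and $L$-Lipschitz. It is sequentially weakly continuous because $U^*$ has finite rank. It vanishes at $\delta Up$, which has norm $R$.

We choose the $f_i$ while running the method. Once $q_i$ is known, take $f_i$ orthogonal to $q_1,\dots,q_i$ and to $f_1,\dots,f_{i-1}$. For $i>n+1$, take $f_i$ orthogonal to all of $q_1,\dots,q_{n+1}$ and to the preceding $f$'s. The assumption on $\dim H$ allows these choices.

Then $U^*q_i\in\mathcal E_{i-1}$. By (17), $Aq_i$ is determined by $q_i$ and $f_1,\dots,f_i$, so the answers given during the construction agree with the final mapping. As $U^*q_{n+1}\in\mathcal E_n$ and $n<N$, (17) gives

$$\|Aq_{n+1}\|=\frac{L\delta}{L_0}\ge\frac{LR}{150L_0\sqrt{128n}}.\qquad\square$$

## 5 Conclusions

For solvable variational inequalities with a mapping that is pseudomonotone and Lipschitz continuous on $H$, Algorithm 3.1 converges strongly to the minimum-norm solution. Its residual is $o(1/n)$ when $Ax^*\ne0$. Its general bound of order $n^{-1/2}$ is the exact deterministic worst-case order in infinite dimension.

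The constant in the lower bound is very small, and we have not tried to optimize it. We make no claim about randomized methods or about a rate for $\|x_n-x^*\|$.
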